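# Worst-Case Accuracy of Greedy Steady-State Selection in the Rate Constant Matrix Contraction Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate constant matrix contraction (RCMC) method approximates a master equation with detailed balance by declaring states steady one at a time and attaching a reference time to each declaration. In the formulation of Iwata et al. (2023), accelerated by Hemmi et al. (2024), the states are chosen by greedy MAP inference for a determinantal point process (DPP). The kernel is a Stieltjes matrix: it is positive semi-definite and has non-positive off-diagonal entries.

This paper asks how wrong this choice can be in exact arithmetic. The answer is governed by $\Gamma(k)=\Theta(3^{k/3})$, the largest product of positive integers with sum $k$. For Stieltjes kernels, exchanging one of the first $k$ greedy elements increases the determinant by a factor of at most $\Gamma(k)$, and this is best possible for every $k$. For general kernels the corresponding factor has order $4^k$. We deduce that, on connected networks, the worst-case ratio of the $j$th relaxation time to the $j$th reference time lies between $\Gamma(j-1)$ and $4\Gamma(j-1)$. In particular, the method can report the completion of a reaction exponentially too early, even on a tree.

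We also prove that greedy MAP inference is a $4^{k/3}$-approximation for Stieltjes kernels, which improves on the general polynomial-time guarantee $\mathrm e^{k+o(k)}$ for this class. Finally, we give an $\ell_1$ error bound for the RCMC yields, and show that reweighting the selection rule replaces its exponential factor by a linear one.

## 1 Introduction

### 1.1 Background

First-order kinetics on a connected network with state set $V$, $|V|=n\ge2$, is described by the master equation
$$\dot x(t)=Kx(t),\qquad x(0)=p,$$
where $p$ is a probability vector. Under detailed balance, the *rate constant matrix* has the form $K=-L\Pi^{-1}$. Here $L$ is a weighted graph Laplacian and $\Pi=\operatorname{Diag}(\pi)$ for a positive vector $\pi$, which we do not normalize. The eigenvalues of $-K$ are $\lambda_1\ge\dots\ge\lambda_{n-1}>\lambda_n=0$, and $1/\lambda_j$ is the $j$th *relaxation time*.

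The RCMC method was introduced by Sumiya et al. [15, 16] for very stiff instances and was put in matrix form by Iwata, Oki, and Sakaue [12]. Throughout, we mean the version used by Hemmi, Iwata, and Oki [10], which is Type A with the "diag" reference time in [12].

Its Step 1 repeatedly eliminates the state with the largest escape rate in the current Schur complement of $K$. This gives *steady sets* $S^{(j)}=\{s^{(1)},\dots,s^{(j)}\}$. The reciprocal of the $j$th selected rate is the *reference time* $t^{(j)}$. Step 2 computes from $S^{(j)}$ a vector $q^{(j)}$, which is reported as the yield at time $t^{(j)}$.

Step 1 is Cholesky decomposition with complete pivoting on
$$A=\Pi^{-1/2}L\Pi^{-1/2}.\tag{1}$$
Equivalently, it is the greedy algorithm for maximizing $\det A_{SS}$ subject to $|S|=k$, the MAP inference problem for DPPs. Hemmi et al. [10] combine this equivalence with the sign pattern of $L$ to obtain a fast implementation without catastrophic cancellation.

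### 1.2 Aim of This Paper

In [10], the sign pattern ensures that the greedy set is *computed* correctly. We ask what it implies about the *quality* of that set. How far can the determinant be from optimal, and how long can the "steady" states take to become steady?

Existing results leave a wide gap. The error bounds of [12] depend on spectral quantities determined by the selected set. They are also relative bounds in a $\pi$-weighted norm, and converting them to absolute errors in the yields costs a factor depending on the range of $\pi$. The $(1-1/\mathrm e)$ guarantee for submodular maximization does not apply, since $\log\det A_{SS}$ need not be monotone.

For general positive semi-definite (PSD) kernels, the greedy determinant is within a factor $(k!)^2$ of the optimum [3]. The best polynomial-time guarantee we know is Nikolov's $\mathrm e^{k+o(k)}$ [14], obtained by rounding a convex relaxation. Recent work such as [13] treats more general constraints with a larger base.

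As for eigenvalues, the $(k+1)$st pivot of a PSD matrix is at most $4^k\lambda_{k+1}$ [9]. Kahan-type matrices show that the order $4^k$ is attained, both for this ratio and for the gain from a single exchange [8, 9, 11]; see [6] for the connection between the two. Restricting to positive entries does not improve the worst case [4].

For diagonally dominant matrices, the argument of Cortinovis, Kressner, and Massei [5, Corollary 9] gives, when applied to $K^\top$, the bound $1/\lambda_j=O(j2^j)\,t^{(j)}$. The worst examples in that paper grow only quadratically.

### 1.3 Our Contributions

Let $\Gamma(k)$ be the largest product of positive integers with sum $k$, and put $\Gamma(0)=1$. Table 1 summarizes our bounds.

| Ratio | Earlier upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| best single exchange / greedy determinant | $O(4^k)$ | $\Gamma(k)$ | $\Gamma(k)$ |
| optimal / greedy determinant | $(k!)^2$ | $4^{k/3}$ | $\Gamma(k)$ |
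| $j$th relaxation time / $t^{(j)}$ | $O(j2^j)$ | $4\Gamma(j-1)$ | $\Gamma(j-1)$ |

*Table 1. Our upper bounds hold for all Stieltjes kernels in the first two rows (Theorem 3.1) and all connected networks in the third (Theorem 5.1). The lower bounds are approached by rate constant matrices on trees (Theorem 6.1). The bounds in the second row do not match: their bases are $4^{1/3}\approx1.587$ and $3^{1/3}\approx1.442$.*

The determinant bounds rest on a reduction to stars. The sign pattern allows us to orthogonalize a competing set without increasing any of its greedy scores. Each greedy element outside that set then acts as the center of a star, and different stars can be analyzed separately. What remains is a scheduling problem on a sequence of positive numbers. A deterministic schedule gives $\Gamma(k)$, and a randomized one gives $4^{k/3}$.

For the yields, we prove in Section 5 that, for all $p$ and $t>0$,
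$$\|x(t)-q^{(j)}\|_1\le 16n\,\Gamma(j-1)\frac{t^{(j)}}{t}+\frac{3t}{t^{(j+1)}}.\tag{2}$$
The exponential factor cannot be avoided. There is a tree with 50 states on which the method reports a product yield of at least 99% after one second, whereas the true yield after one day is below 0.3%. A reweighted selection rule replaces $16n\Gamma(j-1)$ by $4nj$ and remains compatible with the lazy, stable evaluation of [10] (Theorem 5.4).

### 1.4 Organization

Section 2 collects preliminaries. Section 3 states the determinant bounds and reduces them to stars, and Section 4 completes their proof. Section 5 applies them to the RCMC method. Section 6 constructs worst-case instances, and Section 7 concludes.

## 2 Greedy Selection and the RCMC Method

Section 2.1 describes the greedy algorithm geometrically. Section 2.2 expresses the RCMC output through committor functions.

**Notations.** We write $[n]=\{1,\dots,n\}$. The $v$th unit vector is $\delta_v$, and $\mathbf 1$ is the all-one vector. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$ is the $\ell_1$ norm or the matrix norm it induces. A *Stieltjes matrix* is a symmetric PSD matrix, possibly singular, with non-positive off-diagonal entries.

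A part $b\ge4$ can be replaced by $2$ and $b-2$ without decreasing a product, so $\Gamma(k)$ is attained with parts at most $3$. For $k\ge1$, this gives
$$3^{(k-1)/3}\le\Gamma(k)\le3^{k/3},\qquad \Gamma(k+1)\ge\tfrac43\Gamma(k).$$
Induction then yields
$$\sum_{l=0}^k\Gamma(l)\le4\Gamma(k)\qquad(k\ge0).\tag{3}$$

### 2.1 Greedy Selection and Obtuse Families

Write a PSD matrix $A$ as the Gram matrix of vectors $(a_v)_{v\in V}$. The greedy algorithm chooses $s^{(j)}$ to maximize the squared distance from $a_v$ to the span of $a_{s^{(1)}},\dots,a_{s^{(j-1)}}$. Ties may be broken arbitrarily. The maximum $\omega_j$ is the $j$th *pivot*, and
$$\det A_{S^{(k)}S^{(k)}}=\omega_1\cdots\omega_k.$$

A family of vectors is *obtuse* if distinct members have non-positive inner products. Thus $A$ is Stieltjes exactly when $(a_v)$ is obtuse. We need the following standard fact.

**Lemma 2.1.** *Let $(a_v)$ be obtuse, and let $Y$ be a set of indices. Let $\bar a_v$ be the projection of $a_v$ onto the orthogonal complement of $\operatorname{span}\{a_y: y\in Y\}$. Then $(\bar a_v)$ is obtuse. For $v\notin Y$, the vector $\bar a_v-a_v$ is a non-negative combination of $(a_y)_{y\in Y}$.*

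*Proof.* Suppose $Y=\{y\}$ and $a_y\ne0$. Then $\bar a_y=0$, and for distinct $u,v\ne y$,
$$\bar a_v=a_v-\frac{\langle a_v,a_y\rangle}{\|a_y\|^2}a_y,\qquad
\langle\bar a_u,\bar a_v\rangle=\langle a_u,a_v\rangle-\frac{\langle a_u,a_y\rangle\langle a_v,a_y\rangle}{\|a_y\|^2}\le0.$$
The general case follows by projecting out one member at a time. ∎

### 2.2 RCMC Method

We ignore the stopping time of the method and run the greedy algorithm on (1) for $n-1$ steps. Then $t^{(j)}=1/\omega_j$ for $j\in[n-1]$, and we put $t^{(n)}=\infty$.

Let $S\subsetneq V$ and $T=V\setminus S$. For $u\in T$, the *committor* $h_u\in\mathbb R^V$ is the vector that agrees with $\delta_u$ on $T$ and satisfies $(Lh_u)_S=0$. Its entry $h_u(v)$ is the probability that the chain started at $v$ first meets $T$ at $u$. Hence $h_u\ge0$ and $\sum_uh_u=\mathbf 1$. Define
$$d_u=h_u^\top Lh_u,\qquad m_u=\langle\pi,h_u\rangle\ge\pi_u,\qquad \nu_u=\Pi h_u/m_u.$$

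The vector $(Lh_u)_T$ is the $u$th column of the Schur complement $L_{TT}-L_{TS}L_{SS}^{-1}L_{ST}$. This matrix is a Laplacian with diagonal $(d_u)$. Consequently, the greedy score of $u$ is $d_u/\pi_u$, and
$$\|Lh_u\|_1=2d_u.\tag{4}$$

In this notation, the Type A output [12, (12)–(14)] for the steady set $S$ is
$$q=\sum_{u\in T}\langle h_u,p\rangle\,\nu_u.\tag{5}$$
Indeed, the rows of the matrix $\Omega$ in [12, (21)] are the vectors $h_u^\top$, and the $u$th column sum of the matrix $M$ there is $m_u/\pi_u$. One may regard $m_u$ as the equilibrium population of the superstate around $u$.

For nonempty $S$, put $G=-K_{SS}^{-1}=\Pi_{SS}L_{SS}^{-1}$. The entry $G_{wv}$ is the expected time spent at $w$ before leaving $S$, starting from $v$. The strong Markov property gives $0\le G_{wv}\le G_{ww}$. Therefore the largest expected exit time from $S$ satisfies
$$H(S):=\|G\|_1\le\operatorname{tr}G.\tag{6}$$

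## 3 Reducing Greedy MAP Inference to Stars

This section and the next prove the following theorem. Section 3.1 orthogonalizes the competing set, Section 3.2 separates the stars, and Section 3.3 arrives at a scheduling problem.

**Theorem 3.1.** *Let $A$ be a Stieltjes matrix of rank at least $k$, let $S=S^{(k)}$ be a greedy set, and let $O\subseteq V$ have size $k$.*

1. *If $S\setminus O=\{s^{(i)}\}$, then $\det A_{OO}\le\Gamma(k-i+1)\det A_{SS}$.*
2. *In all cases, $\det A_{OO}\le4^{k/3}\det A_{SS}$.*

We may assume that $\det A_{OO}>0$ and that $X:=S\setminus O$ is nonempty. Rename the elements of $S\cup O$ as $1,\dots,N$ so that $s^{(j)}=j$ for $j\le k$. Then $[N]$ is the disjoint union of $O$ and $X$. Put
$$U_j=\operatorname{span}\{a_1,\dots,a_{j-1}\}\qquad(j\in[N]).$$

### 3.1 Orthogonalization

Apply the Gram–Schmidt process, without normalization and in increasing order of index, to $(a_o)_{o\in O}$. Do the same separately to $(a_x)_{x\in X}$. Denote the resulting nonzero vectors by $e_1,\dots,e_N$. Then
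$$U_j=\operatorname{span}\{e_1,\dots,e_{j-1}\},\qquad \det A_{OO}=\prod_{o\in O}\|e_o\|^2.$$

**Lemma 3.2.** *The family $(e_v)_{v\in[N]}$ is obtuse, and $\operatorname{dist}(e_o,U_j)\le\operatorname{dist}(a_o,U_j)$ for $o\in O$ and $j\in[N]$.*

*Proof.* By Lemma 2.1, $e_o$ is a non-negative combination of the vectors $a_{o'}$ with $o'\in O$ and $o'\le o$. The analogous statement holds in $X$. Since $O$ and $X$ are disjoint, $\langle e_o,e_x\rangle\le0$, which proves the first claim.

For the same reason, $\langle a_o,e_{o'}\rangle\le0$ for $o'<o$ in $O$. Hence
$$a_o=e_o-\sum_{o'\in O,\ o'<o}r_{o'}e_{o'}\qquad\text{with } r_{o'}\ge0.$$
Let a bar denote projection onto $U_j^\perp$. By Lemma 2.1, $(\bar e_v)$ is obtuse, so $\langle\bar a_o,\bar e_o\rangle\ge\|\bar e_o\|^2$. The Cauchy–Schwarz inequality gives $\|\bar a_o\|\ge\|\bar e_o\|$. ∎

Define the *loss* of $o\in O$ before step $j$ by
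$$\ell_o(j)=1-\operatorname{dist}(e_o,U_j)^2/\|e_o\|^2.$$
It is non-decreasing in $j$. We wish to compare each $o$ with its own pivot while its loss is still small. Call a map $\tau\colon O\to[N]$ a *schedule* if $\tau(o)\le o$ for all $o$ and $|\{o:\tau(o)\le j\}|\le j$ for all $j$.

**Lemma 3.3.** *Every schedule $\tau$ satisfies*
$$\det A_{OO}\prod_{o\in O}\bigl(1-\ell_o(\tau(o))\bigr)\le\det A_{SS}.$$

*Proof.* List $O$ as $o_1,\dots,o_k$ in non-decreasing order of $\tau$. The counting condition gives $\tau(o_j)\ge j$. By Lemma 3.2 and the greedy rule,
$$\|e_{o_j}\|^2\bigl(1-\ell_{o_j}(\tau(o_j))\bigr)\le\operatorname{dist}(e_{o_j},U_j)^2\le\operatorname{dist}(a_{o_j},U_j)^2\le\omega_j.$$
Multiply over $j\in[k]$. ∎

### 3.2 Splitting into Stars

The next lemma is an instance of Rayleigh's cutting principle for electrical networks [7]. Each element of $O$ is cut into one copy for every element of $X$.

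**Lemma 3.4.** *There are numbers $\mu_{xo},\alpha_{xo}\ge0$ $(x\in X,\ o\in O)$, with $\sum_x\alpha_{xo}\le1$ for each $o$, such that for $j\le o$,*
$$\ell_o(j)\le\sum_{x<j:\ \mu_{xo}>0}\alpha_{xo}\frac{\mu_{xo}}{M_x(j)},\qquad\text{where } M_x(j)=\sum_{o'\in O,\ o'\ge j}\mu_{xo'}.$$

*Proof.* Let $\hat e_v=e_v/\|e_v\|$ and $B_{xo}=-\langle\hat e_x,\hat e_o\rangle\ge0$. Both $(\hat e_x)$ and $(\hat e_o)$ are orthonormal, so $B$ has spectral norm at most $1$. Applying the Perron–Frobenius theorem to each irreducible block of $BB^\top$, we find a positive vector $y$ with $BB^\top y\le y$. Put $z=B^\top y$ and $\mu_{xo}=y_xB_{xo}z_o$. Then
$$\sum_x\mu_{xo}=z_o^2,\qquad\sum_o\mu_{xo}\le y_x^2.\tag{7}$$

If $z_o=0$, then $e_o$ is orthogonal to every other $e_v$. It has no loss for $j\le o$ and does not affect the other losses. We set $\alpha_{xo}=0$ and disregard such elements. For the others, set $\alpha_{xo}=\mu_{xo}/z_o^2$.

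Fix $o$ and $j\le o$. Every vector in $z_o\hat e_o+U_j$ has the form
$$\xi=\sum_x\phi_xy_x\hat e_x+\sum_{o'}\phi_{o'}z_{o'}\hat e_{o'},$$
where $\phi_o=1$ and $\phi_v=0$ for all other $v\ge j$. By (7),
$$\|\xi\|^2\ge\sum_x\sum_{o'}\mu_{xo'}(\phi_x-\phi_{o'})^2.$$
If $x\ge j$, the inner sum is at least $\mu_{xo}$. If $x<j$ and $\mu_{xo}>0$, it is at least
$$\mu_{xo}(1-\phi_x)^2+(M_x(j)-\mu_{xo})\phi_x^2\ge\mu_{xo}\Bigl(1-\frac{\mu_{xo}}{M_x(j)}\Bigr).$$
The minimum of $\|\xi\|^2$ is $z_o^2(1-\ell_o(j))$. Summing over $x$ and dividing by $z_o^2$ proves the lemma. ∎

### 3.3 Relays

Consider one star whose leaves, in order of elimination, have positive weights $\mu_1,\dots,\mu_r$. Put $M_i=\mu_i+\dots+\mu_r$.

The step that eliminates the center is free to be assigned to a leaf. That leaf can pass its own step to a later leaf, and so on. Accordingly, a *relay* is a set $R\subseteq[r]$ containing $r$. The *cost* of leaf $i$ under $R$ is
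$$c_i=\begin{cases}
0&\text{if } i=\min R,\\
-\log(1-\mu_i/M_{i^-})&\text{if } i\in R\text{ has predecessor } i^-\text{ in }R,\\
-\log(1-\mu_i/M_i)&\text{if } i\notin R.
\end{cases}\tag{8}$$
All costs are finite and non-negative.

For $x\in X$, regard $O_x=\{o\in O:o>x,\ \mu_{xo}>0\}$, in increasing order, as the leaves of a star with weights $\mu_{xo}$. Relays of different stars need no coordination.

**Lemma 3.5.** *Choose any relay $R_x$ for each nonempty $O_x$, and let $c_{xo}$ be the cost of $o\in O_x$ under $R_x$. Then*
$$\log\frac{\det A_{OO}}{\det A_{SS}}\le\sum_{x\in X}\sum_{o\in O_x}\alpha_{xo}c_{xo}.$$

*Proof.* For $o\in O_x$, let $\tau_x(o)$ be $x$, the predecessor of $o$ in $R_x$, or $o$, in the three cases of (8) respectively. Let $\tau(o)$ be the minimum of $o$ and all the values $\tau_x(o)$ that are defined.

Suppose $\tau(o)\le j<o$. Then for some $x\le j$, the element $o$ is the smallest member of $R_x$ exceeding $j$. There are at most $|X\cap[j]|$ such elements. Thus
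$$|\{o:\tau(o)\le j\}|\le|O\cap[j]|+|X\cap[j]|=j,$$
so $\tau$ is a schedule.

If $x<\tau(o)$ and $\mu_{xo}>0$, then $o\in O_x$ and $\tau_x(o)\ge\tau(o)>x$. Hence
$$\frac{\mu_{xo}}{M_x(\tau(o))}\le\frac{\mu_{xo}}{M_x(\tau_x(o))}=1-\mathrm e^{-c_{xo}}.$$
Lemma 3.4, the bound $\sum_x\alpha_{xo}\le1$, and convexity of the exponential give
$$1-\ell_o(\tau(o))\ge1-\sum_{x:\,o\in O_x}\alpha_{xo}(1-\mathrm e^{-c_{xo}})\ge\exp\Bigl(-\sum_{x:\,o\in O_x}\alpha_{xo}c_{xo}\Bigr).$$
Now apply Lemma 3.3. ∎

## 4 Constructing Relays

With one star, it suffices to control the total cost, which we do in Section 4.1. With several stars, the costs are weighted by the numbers $\alpha_{xo}$. Section 4.2 therefore constructs a random relay that is cheap for every leaf.

### 4.1 Deterministic Relay

**Lemma 4.1.** *For any positive $\mu_1,\dots,\mu_r$, some relay satisfies $\sum_ic_i\le\log\Gamma(r)$.*

*Proof.* Let $\mu_i^*=\max_{l\ge i}\mu_l$, and take $R=\{i:\mu_i=\mu_i^*\}$. For each $i<r$, the denominator $M_i$ occurs exactly once in (8). Its numerator is $\mu_i$ if $i\notin R$ and $\mu_{i+1}^*$ if $i\in R$. Therefore
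$$\exp\sum_ic_i=\prod_{i<r}\Bigl(1-\frac{\min\{\mu_i,\mu_{i+1}^*\}}{M_i}\Bigr)^{-1}.$$

Put $y_i=\mu_i^*/M_i$, so that $y_r=1$. We claim that, for $i<r$,
$$\frac{y_{i+1}}{1+y_{i+1}}\le y_i\le1,\qquad\frac{\min\{\mu_i,\mu_{i+1}^*\}}{M_i}\le y_{i+1}(1-y_i).\tag{9}$$
Write $a=\mu_i$, $b=\mu_{i+1}^*$, and $M=M_{i+1}\ge b$. The first claim follows from $1\le(M+a)/\max\{a,b\}\le M/b+1$. The second is an equality if $a\ge b$. If $a<b$, it is equivalent to $(b-a)(M-b)\ge0$.

Define $F_j=\prod_{i<j}\bigl(1-y_{i+1}(1-y_i)\bigr)^{-1}$. By (9), it suffices to prove $F_r\le\Gamma(r)$. We show by induction that
$$F_j\le\max_{b\in[j]}\ \Gamma(j-b)\bigl(1+(b-1)y_j\bigr).\tag{10}$$
Both sides equal $1$ for $j=1$. Suppose (10) holds for some $j<r$, and let $b$ attain the maximum. With $y'=y_{j+1}$,
$$F_{j+1}\le\Gamma(j-b)\,\psi(y_j),\qquad\psi(y)=\frac{1+(b-1)y}{1-y'(1-y)}.$$
The linear fractional function $\psi$ has a positive denominator on $[y'/(1+y'),1]$, so it is monotone there. Its values at the endpoints are $1+by'$ and $b$. Since $b\,\Gamma(j-b)\le\Gamma(j)$, the first claim of (9) gives
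$$F_{j+1}\le\max\bigl\{\Gamma(j-b)(1+by'),\ \Gamma(j)\bigr\}.$$
These are the terms with indices $b+1$ and $1$ in (10) for $j+1$, which completes the induction. Finally, $y_r=1$ gives $F_r\le\max_bb\,\Gamma(r-b)=\Gamma(r)$. ∎

### 4.2 Randomized Relay

Put $\gamma=\frac23\log2$, so that $\mathrm e^\gamma=4^{1/3}$ and $\gamma<\frac12$.

**Lemma 4.2.** *There is a function $f\colon(0,1)\to(0,1)$ such that $f(w)+f(1-w)=1$ and*
$$-f(w)\log w+(1-f(w))\,\gamma(1-w)\le\gamma\qquad(0<w<1).\tag{11}$$

*Proof.* Let $D(w)=-\log w-\gamma(1-w)>0$ and $g(w)=\gamma w/D(w)$. Inequality (11) is equivalent to $f(w)\le g(w)$. Differentiation gives
$$\frac{g''(w)}{\gamma}=\frac{1/w-2\gamma}{D(w)^2}+\frac{2wD'(w)^2}{D(w)^3}>0.$$
Since $g(1/2)=1/2$, convexity yields $g(w)+g(1-w)\ge1$. Take $f(w)=g(w)/(g(w)+g(1-w))$. ∎

**Lemma 4.3.** *For any positive $\mu_1,\dots,\mu_r$, there is a random relay with $\mathbb E[c_i]\le\gamma$ for every $i\in[r]$.*

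*Proof.* Put $w_i=\mu_i/M_i$. Include $r$ in $R$, and include each $i<r$ independently with probability $f(w_i)$.

Fix $i$. For $j\le i$, let $E_j$ be the expectation of $c_i$ conditioned on $i\in R$ and $R\cap\{j,\dots,i-1\}=\emptyset$. We claim that $E_j\le\gamma\mu_i/M_j$.

Clearly $E_1=0$. For $j\ge2$, write $w=w_{j-1}$ and $y=\mu_i/M_j\le1$, so that $\mu_i/M_{j-1}=y(1-w)$. Conditioning on whether $j-1\in R$, we obtain
$$\begin{aligned}
E_j&=-f(w)\log\bigl(1-y(1-w)\bigr)+(1-f(w))E_{j-1}\\
&\le y\bigl[-f(w)\log w+(1-f(w))\gamma(1-w)\bigr]\le\gamma y.
\end{aligned}$$
The first inequality uses the induction hypothesis and the convexity of $y\mapsto-\log(1-y(1-w))$. The second is (11). This proves the claim.

For $i=r$, we get $\mathbb E[c_r]=E_r\le\gamma$. For $i<r$,
$$\mathbb E[c_i]\le-(1-f(w_i))\log(1-w_i)+f(w_i)\gamma w_i\le\gamma$$
by (11) at $w=1-w_i$. ∎

*Proof of Theorem 3.1.* In case (1), $X=\{i\}$ and $N=k+1$, so $|O_i|\le k-i+1$. The claim follows from Lemmas 3.5 and 4.1, because $\alpha_{io}\le1$ and $\Gamma$ is non-decreasing.

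For (2), choose every $R_x$ as in Lemma 4.3 and take expectations in Lemma 3.5. This gives
$$\log\frac{\det A_{OO}}{\det A_{SS}}\le\gamma\sum_{o\in O}\sum_{x\in X}\alpha_{xo}\le\gamma k.\qquad∎$$

The randomness is used only in the analysis. The guarantee holds for the deterministic greedy algorithm.

## 5 Accuracy of the RCMC Method

Section 5.1 compares reference times with relaxation times, and Section 5.2 bounds the error in the yields. Section 5.3 analyzes a reweighted selection rule.

### 5.1 Reference Times

**Theorem 5.1.** *For every rate constant matrix on a connected network and every $j\in[n-1]$,*
$$\frac{t^{(j)}}2\le\frac1{\lambda_j}\le H(S^{(j)})\le4\,\Gamma(j-1)\,t^{(j)}.$$

*Proof.* The matrix $A$ in (1) is the sum of a matrix of rank $j-1$ and the Schur complement of $S^{(j-1)}$ padded with zeros. This Schur complement is similar to that of $-K$, whose $\ell_1$ norm is $2\omega_j$ by (4). Weyl's inequality gives $\lambda_j\le2\omega_j$.

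Let $S=S^{(j)}$. By interlacing, $\lambda_j\ge\lambda_{\min}(A_{SS})$. The matrix $G=-K_{SS}^{-1}$ is diagonally similar to $A_{SS}^{-1}$. Hence $1/\lambda_j$ is at most the spectral radius of $G$, which is at most $H(S)$.

For the last inequality, let $s=s^{(i)}$ with $i\le j$, and put $O=S\setminus\{s\}$ and $S'=S^{(j-1)}$. Then
$$G_{ss}=\frac{\det A_{OO}}{\det A_{SS}}=t^{(j)}\,\frac{\det A_{OO}}{\det A_{S'S'}}\le\Gamma(j-i)\,t^{(j)}.$$
For $i=j$ this is an equality, and for $i<j$ it is Theorem 3.1(1) with $k=j-1$. Sum over $i$ and use (3) and (6). ∎

The same trace estimate applies to any Stieltjes matrix of rank greater than $k$. It gives $\omega_{k+1}\le4\Gamma(k)\lambda_{k+1}(A)$ in place of the general bound $4^k\lambda_{k+1}(A)$.

### 5.2 Yields

Committors and exit times are standard tools in the theory of metastability [2]. To obtain a bound free of $\pi$, we combine them with the following inequality.

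**Proposition 5.2** (Borwein and Erdélyi [1]). *Let $F(t)=b_0+\sum_{i=1}^nb_i\mathrm e^{\kappa_it}$ with real $b_i$ and $\kappa_i$. For $a<t<b$,*
$$|F'(t)|\le\frac{2n-1}{\min\{t-a,\,b-t\}}\max_{[a,b]}|F|.$$

For a sign vector $\sigma$ and $v\in V$, the function $F(t)=\sigma^\top\mathrm e^{tK}\delta_v$ has this form, because $K$ is diagonalizable with real eigenvalues. It is bounded by $1$ in absolute value for $t\ge0$. Using the interval $[0,2t]$, we obtain
$$\|K\mathrm e^{tK}\|_1\le2n/t.\tag{12}$$

**Theorem 5.3.** *Let the network be connected, let $\emptyset\ne S\subsetneq V$, and put $\rho(S)=\max_{u\in T}d_u/m_u$. For every probability vector $p$ and every $t>0$, the vector $q$ in (5) satisfies*
$$\|\mathrm e^{tK}p-q\|_1\le\frac{4nH(S)}t+3t\rho(S).$$

*Proof.* Abbreviate $H=H(S)$ and $\rho=\rho(S)$. The left side is at most $2$, so we may assume $t\ge2nH\ge4H$. For $v\in\mathbb R^V$, put $Pv=\sum_{u\in T}\langle h_u,v\rangle\delta_u$. We use the decomposition
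$$\mathrm e^{tK}p-q=\mathrm e^{tK}(p-Pp)+\mathrm e^{tK}(Pq-q)+\mathrm e^{tK}(Pp-Pq)+(\mathrm e^{tK}q-q).\tag{13}$$

For a probability vector $v$, let $y$ equal $Gv_S$ on $S$ and zero on $T$. Block multiplication gives $Pv-v=Ky$, and $\|y\|_1\le H$. By (12), each of the first two terms of (13) has norm at most $2nH/t$.

For the third term, fix $u\in T$ and let $\varphi=h_u(\mathbf 1-h_u)$, with the product taken entrywise. It vanishes on $T$. For $v\in S$, the equation $(Lh_u)(v)=0$ implies
$$(L\varphi)(v)=\sum_{w\ne v}|L_{vw}|\bigl(h_u(v)-h_u(w)\bigr)^2.$$
Thus $\|(L\varphi)_S\|_1\le2d_u$, and
$$\langle\pi,\varphi\rangle=\mathbf 1^\top G(L\varphi)_S\le2Hd_u.$$
The probability vector $P\nu_u$ has $u$th entry $1-\langle\pi,\varphi\rangle/m_u$. Hence $\|P\nu_u-\delta_u\|_1\le4H\rho$. Averaging with the weights $\langle h_u,p\rangle$ gives $\|Pq-Pp\|_1\le4H\rho\le t\rho$. Since $\|\mathrm e^{tK}\|_1=1$, the third term has norm at most $t\rho$.

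Finally, (4) gives $\|K\nu_u\|_1=2d_u/m_u$. Therefore $\|Kq\|_1\le2\rho$, and the last term of (13) has norm at most $2t\rho$. ∎

For the greedy sets, $m_u\ge\pi_u$ implies $\rho(S^{(j)})\le1/t^{(j+1)}$. Theorems 5.1 and 5.3 together prove (2).

### 5.3 Reweighting the Selection Rule

The score $d_u/\pi_u$ ignores the population that $u$ has absorbed from eliminated states. Consider instead the *reweighted rule*, which selects a state maximizing $d_u/m_u$. Let $\tilde t^{(j)}$ be the reciprocal of this maximum in step $j$, and put $\tilde t^{(n)}=\infty$. Superstates and their populations go back to Sumiya et al. [15, 16], so our contribution here is the guarantee, and we do not claim the weights as new.

**Theorem 5.4.** *On a connected network, the times $\tilde t^{(j)}$ are non-decreasing. If $\tilde q^{(j)}$ is the output (5) after $j\in[n-1]$ steps of the reweighted rule, then for every probability vector $p$ and every $t>0$,*
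$$\|x(t)-\tilde q^{(j)}\|_1\le4nj\,\frac{\tilde t^{(j)}}t+\frac{3t}{\tilde t^{(j+1)}}.$$

*Proof.* In this proof, superscripts refer to the sets chosen by the reweighted rule. With $s=s^{(j)}$, the defining equations of the committors give
$$h_u^{(j)}=h_u^{(j-1)}+\frac{\bigl|(Lh_u^{(j-1)})(s)\bigr|}{d_s^{(j-1)}}\,h_s^{(j-1)}.\tag{14}$$
Hence $m_u$ never decreases. As $d_u$ never increases, the times are non-decreasing.

Let $S=S^{(j)}$ and $g_i=h_{s^{(i)}}^{(i-1)}$ for $i\le j$. The vector $g_i$ is supported on $S^{(i)}$, and $Lg_i$ vanishes on $S^{(i-1)}$. Thus $g_1,\dots,g_j$ form an $L_{SS}$-orthogonal basis of $\mathbb R^S$, so
$$L_{SS}^{-1}=\sum_{i\le j}\frac{g_ig_i^\top}{g_i^\top Lg_i}.$$
The $v$th column sum of $G=\Pi_{SS}L_{SS}^{-1}$ is therefore $\sum_{i\le j}\tilde t^{(i)}g_i(v)\le j\tilde t^{(j)}$. Apply Theorem 5.3 with $\rho(S)=1/\tilde t^{(j+1)}$. ∎

Because the scores never increase, lazy evaluation remains valid. Let $C$ be the Cholesky factor of $L$ in the chosen order. Then (14) gives
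$$m_u^{(j)}=\pi_u+\sum_{l=1}^j\frac{|C_{ul}|}{C_{s^{(l)}l}}\,m_{s^{(l)}}^{(l-1)}.$$
The algorithm StableLazyFastGreedy of [10] already computes these entries of $C$ when it evaluates $u$. Reweighting thus adds $O(j)$ operations to each evaluation and introduces no subtraction.

## 6 Worst-Case Instances

We now construct the trees behind the lower bounds in Table 1. They are chains of small stars, in each of which the greedy rule discards the center and retains a leaf.

**Theorem 6.1.** *Let $k\ge1$ and $0<\varepsilon<1$. There are rate constant matrices on trees of maximum degree at most four with the following properties, however ties are broken.*

1. *On $k+1$ states, exchanging $s^{(1)}$ for the unselected state multiplies $\det A_{S^{(k)}S^{(k)}}$ by at least $(1-\varepsilon)\Gamma(k)$.*
2. *On $k+2$ states, $1/\lambda_{k+1}\ge(1-\varepsilon)\Gamma(k)\,t^{(k+1)}$. Moreover, for some initial state and some state $z$,*
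$$q_z^{(k+1)}\ge1-\varepsilon,\qquad x_z(t)\le\frac{t}{(1-\varepsilon)\Gamma(k)\,t^{(k+1)}}\quad(t\ge0).$$

*Proof.* Choose $b_1,\dots,b_r\in\{1,2,3\}$ with sum $k$ and product $\Gamma(k)$. Take states $v_1,\dots,v_{r+1}$. For $i\in[r]$, join $v_i$ to $v_{i+1}$ and to $b_i-1$ new leaves by edges of weight $\eta^i$. This tree has $k+1$ states. For (2), also join $v_{r+1}$ to a new state $z$ by an edge of weight $\zeta=\eta^{r+1}$.

Fix $\theta\in(0,1)$, and set
$$\pi_{v_1}=1,\qquad\pi_{v_{i+1}}=\frac{\pi_{v_i}}{\theta^2b_i},\qquad\pi_w=\frac{\pi_{v_i}}{\theta b_i}\quad\text{for each new leaf } w\text{ of }v_i.$$
Then $\pi_{v_{r+1}}=1/\beta$, where $\beta=\theta^{2r}\Gamma(k)$. In case (2), set $\pi_z=Z>1/\beta$. We choose $\eta>0$ last, small in terms of $k$, $\theta$, and $Z$.

We claim that the greedy rule selects $v_1$, its new leaves, $v_2$, its new leaves, and so on. Suppose this holds up to the point where $v_i$ is due, with $i\le r$. The eliminated states meet the rest of the tree only at $v_i$, so the Schur complement is the Laplacian of the remaining subtree.

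Put $Q=b_i\eta^i/\pi_{v_i}$. The score of $v_i$ is $Q$, that of each of its new leaves is $\theta Q$, and that of $v_{i+1}$ is $(\theta^2+O(\eta))Q$. All other scores are $O(\eta)Q$. Hence $v_i$ is selected.

Afterwards, suppose that $l\ge2$ of its neighbors remain, including $v_{i+1}$. Each remaining new leaf has score $(1-1/l)\theta Q$, whereas $v_{i+1}$ has score $((1-1/l)\theta^2+O(\eta))Q$. The other scores are unchanged. So a new leaf is selected, and the claim follows.

For (1), we have $S^{(k)}=V\setminus\{v_{r+1}\}$. By the matrix-tree theorem, all principal minors of $L$ of order $k$ are equal. The exchange therefore multiplies the determinant by $\pi_{v_1}/\pi_{v_{r+1}}=\beta$.

For (2), the next selected state is $v_{r+1}$, and $t^{(k+1)}=1/(\beta\zeta)$. Let $W=\sum_{v\ne z}\pi_v\ge1$. Testing the variational formula for the smallest nonzero eigenvalue on the indicator of $z$ gives
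$$\lambda_{k+1}\le\zeta\Bigl(\frac1W+\frac1Z\Bigr)\le\frac{1+1/Z}{\beta\,t^{(k+1)}}.$$
Since only $z$ remains, (5) gives $q_z^{(k+1)}=Z/(W+Z)$.

Take $p=\delta_{v_1}$. Then $p\le\pi$ entrywise. The matrix $\mathrm e^{tK}$ is non-negative and fixes $\pi$, so $x(t)\le\pi$ for all $t\ge0$. Consequently,
$$\dot x_z\le\zeta\,x_{v_{r+1}}/\pi_{v_{r+1}}\le\zeta,\qquad x_z(t)\le\frac{t}{\beta\,t^{(k+1)}}.$$
Taking $\theta$ close to $1$ and then $Z$ large proves all the statements. ∎

Theorem 3.1(1) is also sharp for every $i>1$. Take the instance for $k-i+1$ and attach $i-1$ leaves with very small $\pi$. These are selected first, and the remaining run is unchanged.

For the example in Section 1.3, take $k=48$ and $\varepsilon=0.01$, and rescale $K$ so that $t^{(49)}$ is one second. The reported yield is at least $0.99$. The true yield after one day is at most $86400/(0.99\cdot3^{16})<0.003$.

## 7 Conclusion

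The sign pattern of rate constant matrices lowers the worst-case growth of greedy pivoting from order $4^k$ to order $3^{k/3}$. We have determined the single-exchange factor exactly, and the worst-case ratio of relaxation time to reference time within a factor of four. Our extremal networks are constructed, and we make no claim that such errors occur in chemical data. The reweighted rule replaces the exponential factor in the yield bound by a linear one.

For unrestricted MAP inference with Stieltjes kernels, we have shown only that the worst-case greedy ratio lies between $\Gamma(k)$ and $4^{k/3}$. Whether it equals $\Gamma(k)$ remains open.
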